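# Generalized Linear Multiplicative Programs with Random Positive Exponents: Finding a KKT Point to High Accuracy Is CLS-Hard

Claude

*Autonomous unpublished manuscript*

This paper shows that random exponents do not make generalized linear multiplicative programs (GLMPs) easy, even when only a Karush–Kuhn–Tucker (KKT) point is sought. From any instance of a problem in CLS = PPAD ∩ PLS, we construct in polynomial time a polytope, polynomially many affine factors with values in $[1,2]$, and an exponentially small tolerance $\varepsilon$. The exponents, and only they, are then drawn independently from a common density on $[0,1]$ of polynomially bounded variation, such as the uniform density. Except with exponentially small probability, every $\varepsilon$-KKT point reveals a solution of the original instance. Hence, when the number of factors is part of the input, a running time polynomial in the input length and $\log(1/\varepsilon)$ is impossible for typical exponents, unless all of CLS has randomized polynomial time algorithms. This holds although time polynomial in $1/\varepsilon$ always suffices. The construction also gives CLS-hardness of high-accuracy stationarity for concave quadratic programs with random linear coefficients on the concave variables, and for functions with Lipschitz gradient plus a random linear term.

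## 1. Introduction

We study the generalized linear multiplicative program

$$
(\mathrm{GLMP}):\quad \min\ \prod_{i=1}^p f_i(x)^{\alpha_i}\quad \text{s.t. } x\in X=\{x: Ax\le b,\ x\ge 0\}. \tag{1}
$$

The set $X$ is a nonempty rational polytope, each $f_i$ is a rational affine function positive on $X$, and each $\alpha_i$ is positive.

Global minimization is NP-hard already for two factors [1]. For fixed $p$ there are approximation schemes polynomial in $1/\varepsilon$ [2–4]. That of Zhang, Gao, Liu, and Huang [4], our starting point, solves linear programs with objective $\sum_i\alpha_if_i(x)/y_i$ over a grid of vectors $y$, and is tested with random exponents from $[0.00001,1]$. The grid grows exponentially with $p$. For large $p$ one can instead update $y$ to the factor values of the last solution and look for a fixed point, that is, a KKT point. Chaudhury, Kroer, Mehta, and Nan [5] use this iteration to compute market equilibria for chores, with the earning requirements as exponents, and report that it usually ends in 10–30 steps.

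In the worst case, computing KKT points is complete for the class CLS [6], which equals PPAD ∩ PLS [7]. This remains true for quadratic programs [8], including those with two negative eigenvalues [9], and for linear chores markets [10, 11]. These results concern exactly specified data. Smoothed analysis [12] asks whether hardness survives random perturbation, and several results suggest that it should not. Kelner and Nikolova [13] obtain smoothed polynomial bounds for a class of fixed-rank quasi-concave problems. Beier and Vöcking [14] turn pseudopolynomial algorithms for binary optimization into smoothed polynomial ones. Cortild and Cartis [15] give smoothed guarantees in convex and gradient-dominated optimization. Moreover, the standard route to smoothed hardness [16] starts from hardness at inverse polynomial accuracy, and at that accuracy KKT points of (1) are easy to find.

In this paper we prove that, with $p$ part of the input and $\varepsilon$ exponentially small, finding an $\varepsilon$-KKT point of (1) is CLS-hard for all but an exponentially small fraction of exponent vectors (Theorem 3). The polytope and the factors are fixed before the exponents are drawn, and the exponents may be uniform on all of $[0,1]$. We know of no earlier CLS-hardness result for KKT points that tolerates such noise in the objective.

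The proof has two new ingredients. First, a block of factors with random exponents can simulate one concave quadratic term of any prescribed small size, with an error that is small *relative to that size*. Second, stationarity remains CLS-hard when each variable may violate its optimality condition by an inverse polynomial fraction of its own scale (Theorem 2). The latter is a continuous counterpart of the PLS-hardness of relative approximation due to Skopalik and Vöcking [17]. We also use the min-max construction of Bernasconi and Castiglioni [18], the simulation of gates by penalties from [8], the view of local search as a binary search with witnesses from [19], and extended formulations by reflection [20, 21].

Section 2 introduces an auxiliary problem and linearizes it. Section 3 proves that it is hard. Section 4 simulates it with random exponents and gives the main theorem. Section 5 derives consequences and shows which restrictions are necessary, and Section 6 concludes.

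## 2. Auxiliary Problem and Its Linearization Technique

We first define graded functions, whose variables live at very different scales, and then reduce their stationary points to a polyhedral problem.

### 2.1. Graded Functions and Their Properties

**Definition 1.** A point $x\in X$ is an *$\varepsilon$-KKT point* of a differentiable function $G$ on $X$ if $\nabla G(x)^T(x'-x)\ge-\varepsilon$ for all $x'\in X$. For (1), we take $G$ to be the logarithm of the objective, so the condition is

$$
\sum_{i=1}^p\alpha_i\frac{f_i(x')}{f_i(x)}\ \ge\ \sum_{i=1}^p\alpha_i-\varepsilon\qquad\text{for all }x'\in X. \tag{2}
$$

Every local minimizer is a $0$-KKT point.

A quantity is called *polynomial* if it is bounded by a fixed polynomial in the input length, and *inverse polynomial* if its reciprocal is. Auxiliary notation is local to each subsection. Write $t_+=\max(t,0)$, and define the $C^1$ step function

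$$
\sigma(t)=\begin{cases}0,&t\le0,\\ 2t^2,&0\le t\le 1/2,\\ 1-2(1-t)^2,&1/2\le t\le1,\\ 1,&t\ge1.\end{cases}
$$

**Definition 2.** A *gate* applies $\sigma$ to an affine combination of the inputs and of earlier gates. A function is *shallow* if it is an affine combination of the inputs and gates of a network with bounded depth, polynomial size, and polynomially bounded rational coefficients.

We will use four properties.

- **(S1)** The gradient of a shallow function has polynomial norm and polynomial Lipschitz constant.
- **(S2)** For $t\le B$, we have $t_+^2=2B^2\sigma(t/2B)$. Hence, on a box of polynomial size, squared positive parts, squares, and products of two shallow functions are shallow.
- **(S3)** For integer $t$, $\sigma(t)$ is the indicator of $t\ge1$. Hence a bounded-depth threshold circuit with polynomial size and polynomial integer weights is simulated exactly on Boolean inputs.
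- **(S4)** A gate has zero gradient wherever its value is $0$ or $1$.

**Definition 3.** Give each variable $w_i\in[0,1]$ a weight $\omega_i$. A function $F=\sum_k\Omega_kF_k$ with polynomially many terms is *graded* if each $F_k$ is shallow and involves only variables with $\omega_i\ge\Omega_k$. All weights $\omega_i,\Omega_k$ are powers of $1/4$ with polynomial exponents. A point $w$ is *$\kappa$-stationary* if, for every $i$,

$$
w_i>0\ \Rightarrow\ \partial_iF(w)\le\kappa\omega_i,\qquad w_i<1\ \Rightarrow\ \partial_iF(w)\ge-\kappa\omega_i. \tag{3}
$$

By (S1), each function $\partial_iF/\omega_i$ is polynomially bounded and has a polynomial Lipschitz constant, although the weights may be exponentially far apart.

### 2.2. Linearization Technique

**Theorem 1.** *Given a graded function $F$ and an inverse polynomial $\kappa$, one can construct in polynomial time weights $\omega_1,\dots,\omega_n$ that are powers of $1/4$, an inverse polynomial $\kappa_0$, and a function $\Gamma$ on $[0,1]^n$ that is a sum of maxima of explicitly listed affine functions, with the following property. Suppose that $\|\xi\|_\infty\le\kappa_0$ and that $w$ minimizes*

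$$
w'\ \mapsto\ \Gamma(w')+\sum_{i=1}^n\omega_i\Big(\frac12-w_i+\xi_i\Big)w_i' \tag{4}
$$

*over $[0,1]^n$ within additive error $\kappa_0\min_i\omega_i$. Then a $\kappa$-stationary point of $F$ can be computed from $w$ in polynomial time.*

*Proof.* *Step 1: removing the depth.* Let $F_k$ have gates $u_g=\sigma(\ell_g(w,u))$ and output $\ell_0(w,u)$. Make each $u_g$ a new variable in $[-1,2]$, of weight $\Omega_k$, used only in this term. Replace $F_k$ by

$$
\hat F_k=\ell_0+\frac\Lambda2\sum_g r_g^2,\qquad r_g=u_g-\sigma(\ell_g),
$$

and put $\hat F=\sum_k\Omega_k\hat F_k$. With $m_g=-\Lambda r_g$,

$$
\frac{\partial\hat F_k}{\partial u_g}=\frac{\partial\ell_0}{\partial u_g}+\sum_{g'}m_{g'}\sigma'(\ell_{g'})\frac{\partial\ell_{g'}}{\partial u_g}-m_g,\qquad
\frac{\partial\hat F_k}{\partial w_i}=\frac{\partial\ell_0}{\partial w_i}+\sum_g m_g\sigma'(\ell_g)\frac{\partial\ell_g}{\partial w_i}. \tag{5}
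$$

Consider a $\kappa_1$-stationary point of $\hat F$, with $\kappa_1\le1$, and go through the layers backwards. Suppose that the numbers $m_{g'}$ of all later layers have a polynomial bound independent of $\Lambda$. If $u_g=2$, then $-m_g\ge\Lambda$, which contradicts stationarity for a large enough polynomial $\Lambda$. The case $u_g=-1$ is symmetric. Thus $|\partial\hat F_k/\partial u_g|\le\kappa_1$, and $m_g$ has such a bound too.

It follows that $|r_g|\le\mathrm{poly}/\Lambda$. A forward pass through the layers shows that each $u_g$ is within $\mathrm{poly}/\Lambda$ of the true gate value at $w$. With true gate values and $\partial\hat F_k/\partial u_g=0$, equations (5) are the chain rule for $\partial_iF_k(w)$. A second backward pass therefore gives

$$
|\partial\hat F_k/\partial w_i-\partial_iF_k(w)|\le\mathrm{poly}\cdot(\kappa_1+1/\Lambda),
$$

where the polynomial does not depend on $\kappa_1$ or $\Lambda$. Only terms with $\Omega_k\le\omega_i$ involve $w_i$. We can thus fix a polynomial $\Lambda$ and an inverse polynomial $\kappa_1$ for which $w$ is $\kappa$-stationary for $F$. Rescale the $u_g$ to $[0,1]$, and from now on let $w\in[0,1]^n$ denote all variables of the graded function $\hat F$.

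*Step 2: separating the concave part.* Since $|r_g|\le2$ and $|\sigma''|\le4$ almost everywhere, $\frac\Lambda2r_g^2+4\Lambda\ell_g^2$ is a convex function of $(u_g,\ell_g)$. If the linear part of $\ell_g$ has coefficient vector $c$ with support $J$, Lagrange's identity gives

$$
-\ell_g^2=\text{affine}+\sum_{i<j,\ i,j\in J}(c_iw_j-c_jw_i)^2-\|c\|^2\sum_{i\in J}w_i^2 .
$$

Hence, for a polynomial $M$, the function

$$
\Gamma_0(w)=\frac1M\hat F(w)-\sum_i\frac{\omega_i}2w_i(1-w_i)
$$

is an affine function plus a graded sum of convex terms, each depending on at most two affine forms.

Let $\theta<1/2$ be inverse polynomial. Replace each convex term by the maximum of its tangent planes on a grid in these forms, and call the result $\Gamma$. Grids of polynomial size suffice to make the sum of the unweighted errors at most $\theta^2$. By the grading, a change of $w_i$ alone then changes $\Gamma-\Gamma_0$ by at most $\theta^2\omega_i$.

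*Step 3: recovering stationarity.* Put $\kappa_0=\theta^2$. Compare the values of (4) at $w$ and at $w\pm\theta e_i$, whenever the latter is feasible. The coefficient $\omega_i(\frac12-w_i)$ cancels the derivative of the quadratic part of $\Gamma_0$. Taylor's formula gives $\pm\partial_i\hat F(w)\ge-\mathrm{poly}\cdot\theta\omega_i$, with a polynomial independent of $\theta$.

Now round each coordinate at distance less than $\theta$ from $0$ or $1$ to that value. This changes $\partial_i\hat F$ by at most $\mathrm{poly}\cdot\theta\omega_i$. For small enough $\theta$, the rounded point is $\kappa_1$-stationary for $\hat F$, and Step 1 applies. □

## 3. Hardness of the Auxiliary Problem

This section combines a PPAD-complete problem and a PLS-complete problem in one graded function. We use the following known facts.

**Lemma 1** (see [22–24]).

*(a) The problem Pure-Circuit is PPAD-complete. Its input is a set of nodes, each the output of exactly one NOR or PURIFY operation on three distinct nodes. One must assign $0$, $1$, or $\bot$ to the nodes under these rules. NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. PURIFY has one input and two outputs; at least one output is Boolean, and a Boolean input is copied to both.*

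*(b) In a graph with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.*

*(c) Comparison and iterated addition of binary integers have bounded-depth threshold circuits with polynomial weights, constructible in polynomial time.*

### 3.1. A Saddle Function

Call $(u,y)\in[0,1]^k\times[0,1]^k$ a *$\tau$-saddle point* of $\Psi$ if the conditions (3), with tolerance $\tau$ in every coordinate, hold for $\Psi$ in $u$ and for $-\Psi$ in $y$. The next construction is due to Bernasconi and Castiglioni [18]. We include a proof of the form that we need.

**Lemma 2.** *From a Pure-Circuit instance one can construct in polynomial time a shallow function $\Psi$ and an inverse polynomial $\tau$ such that every $\tau$-saddle point yields a solution in polynomial time.*

*Proof.* Let there be $m\ge3$ nodes. For $\xi\in[0,1]^m$, put $\ell_v(\xi)=\frac12-\xi_a-\xi_b$ if $v$ is the NOR of $a$ and $b$. For the two outputs of a PURIFY with input $a$, use $\xi_a-\frac13$ and $\xi_a-\frac23$. Let $C$ be the matrix of the linear part of $\ell$. Call $\xi$ *consistent* if, for all $v$,

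$$
\ell_v(\xi)\ge\tfrac1{12}\Rightarrow\xi_v\ge\tfrac{11}{12},\qquad \ell_v(\xi)\le-\tfrac1{12}\Rightarrow\xi_v\le\tfrac1{12}.
$$

A consistent vector gives a solution: read values at most $\frac1{12}$ as $0$, values at least $\frac{11}{12}$ as $1$, and the others as $\bot$.

Let $\gamma=1/(10^5m)$ and $\tau=\gamma/(2I+1)$, with $I$ chosen below. For each node $v$ and each integer $|i|\le I$, take variables $u^{vi},y^{vi}\in[0,1]^m$, and put $e^{vi}=y^{vi}-u^{vi}$. Define

$$
D_v=\sum_i\|e^{vi}\|^2,\quad \xi_v=\sigma(D_v-2m),\quad s_v=\sigma\big(6\ell_v(\xi)+\tfrac12\big),\quad H_v=\sum_i\ell(u^{vi})^Te^{vi},
$$

$$
\Psi=\sum_vs_vH_v+\sum_{v,i}\gamma i\,\|e^{vi}\|^2 .
$$

Let $\Delta_v=\sum_{v'}H_{v'}\,\partial s_{v'}/\partial D_v$ and $\mu_{vi}=\gamma i+\Delta_v$. With the indices $v,i$ suppressed,

$$
\nabla_y\Psi=s\,\ell(u)+2\mu e,\qquad \nabla_u\Psi=s\,(C^Te-\ell(u))-2\mu e. \tag{6}
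$$

At a $\tau$-saddle point, if $e_l>0$, then $y_l>0$ and $u_l<1$, so the $l$th components of both vectors are at least $-\tau$. If $e_l<0$, both are at most $\tau$. In either case we obtain

$$
2|\mu_{vi}|\,\|e^{vi}\|_\infty\le s_v(m+2)+\tau. \tag{7}
$$

For fixed $v$, the $\mu_{vi}$ form an arithmetic progression with step $\gamma$. Hence (7) and $\|e^{vi}\|_\infty\le1$ give $\sum_i\|e^{vi}\|_\infty=O(m\gamma^{-1}\log I)$. Since $|\partial s_{v'}/\partial D_v|\le24$, we get $|\Delta_v|=O(m^3\gamma^{-1}\log I)$. Choose a polynomial $I$ for which this bound is at most $\gamma I-1$. Then at least $4000m$ indices $i$ satisfy $|\mu_{vi}|\le\frac1{48}$.

Suppose that no $u^{vi}$ is consistent. We show that $\xi$ is.

If $\ell_v(\xi)\le-\frac1{12}$, then $s_v=0$. By (7), $\|e^{vi}\|_\infty\le\tau/\gamma$ for all but at most one $i$. So $D_v\le2m$ and $\xi_v=0$.

If $\ell_v(\xi)\ge\frac1{12}$, then $s_v=1$. For an index with $|\mu_{vi}|\le\frac1{48}$, equation (6) forces $y_l=1$ when $\ell_l(u)\ge\frac1{12}$, and $y_l=0$ when $\ell_l(u)\le-\frac1{12}$. Since $u^{vi}$ is not consistent, $\|e^{vi}\|_\infty>\frac1{12}$. Thus $D_v\ge4000m/144\ge2m+1$ and $\xi_v=1$. □

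### 3.2. Passing Witnesses between Scales

**Theorem 2.** *Fix a problem in PPAD ∩ PLS. From an instance one can construct in polynomial time a graded function $F$ and an inverse polynomial $\kappa$ such that every $\kappa$-stationary point yields a solution in polynomial time.*

The function performs a binary search on the weight of a cut, with one scale for each digit. An improved cut is computed at the finest scale and copied upward through a chain of *latches*. A register that is pulled toward one acceptable cut may come to rest on the rim of the potential well of another. A latch fails only if all its registers do so, and we arrange that this produces a saddle point of $\Psi$.

*Proof.* Reduce the instance to both problems (a) and (b) of Lemma 1. It suffices to solve either. Let $\Psi,\tau,k$ come from Lemma 2. Let $W(c)$ be the weight of a cut $c\in\{0,1\}^\nu$, and choose $L$ with $0\le W<2^L$. Let $S(c)$ be obtained by moving the first improving vertex, with $S(c)=c$ if there is none. By Lemma 1(c), both $S$ and comparisons of $W$ with a binary integer can be simulated as in (S3).

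*Variables.* Let $P$ be a polynomial power of $4$, chosen below. For $1\le j\le L$, there is a variable $b_j$ of weight $P^{-2j-1}$. For $1\le j\le r\le L$, there is a latch $(j,r)$, consisting of $k$ registers $d\in[0,1]^\nu$ and a vector $u\in[0,1]^k$, all of weight $P^{-2r}$. When $b_1,\dots,b_{j-1}$ are Boolean, a cut is *valid* for this latch if its weight is at least

$$
t_j=\sum_{i<j}b_i2^{L-i}+2^{L-j}.
$$

Put $\delta(d,c)=\sum_l(d_l+c_l-2d_lc_l)$, which equals $\|d-c\|_1$ for Boolean $c$. For each register define

$$
\bar d_l=\sigma(3d_l-1),\qquad \rho=12\,\delta(d,\bar d)-2,\qquad \varphi=\sigma(v-\rho-2),
$$

where $v$ is the output gate of the validity test on input $(\bar d,b_1,\dots,b_{j-1})$. Always $-2\le\rho\le12\nu$ and $|\partial\rho/\partial d_l|\le36$. If $\rho<2$, no $d_l$ lies in $[\frac13,\frac23]$, so $\bar d$ is Boolean and $\rho=12\|d-\bar d\|_1-2$.

A register is *flagged* if $\varphi=1$. The *content* of a latch is its first flagged register, or the zero cut if there is none. It is computed by a threshold circuit from the gates $\varphi$ and $\sigma(\varphi+\bar d_l-1)$. Let $c^*$ be the content of latch $(j,j)$ for the largest $j$ with $b_j=1$, or the zero cut if there is no such $j$.

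The *source* $s$ of latch $(j,r)$ is the content of latch $(j,r+1)$ if $r<L$, and is $S(c^*)$ if $r=L$. Each coordinate of a source is an output gate of a bounded-depth network, which also defines it at non-Boolean inputs.

*Terms.* Let $g(\rho)=\frac12(1-\rho)_+^2-\frac12(2-\rho)_+^2$. Then $g'(\rho)=1-(\rho-1)_+$ for $\rho\le2$, and $g=g'=0$ for $\rho\ge2$. The function $F$ is the sum of the following terms. The sums run over the registers of the latch, and $\boldsymbol\rho$ is the vector of their values $\rho$.

$$
\begin{aligned}
&\text{hold term of }(j,r): && -P^{-2r}\textstyle\sum v\,(-\rho)_+^2,\\
&\text{digit term of }(j,j): && P^{-2j-1}\,b_j\big(\tfrac12-\textstyle\sum\varphi\big),\\
&\text{copy term of }(j,r): && P^{-2r-3}\Big(\textstyle\sum\big[12\,\delta(d,s)+v\,g(\rho)\big]+\mu\Psi(u,\boldsymbol\rho)\Big).
\end{aligned} \tag{8}
$$

This function is graded. Apart from its own hold term, a register of weight $P^{-2r}$ occurs only in terms of weight at most $P^{-2r-1}$. Apart from its own digit term, $b_j$ occurs only in terms of weight at most $P^{-2j-2}$.

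Choose the parameters in the following order; by (S1), each is polynomial or inverse polynomial.

1. Choose $\theta\le\frac14$ so that moving $y$ by at most $\theta$ in the maximum norm changes every partial derivative of $\Psi$ by at most $\tau/2$.
2. Choose $\mu>0$ so that every partial derivative of $\mu\Psi$ is at most $\theta/2$ in absolute value.
3. Choose $P$ larger than four times the sum, over all terms, of a bound on the partial derivatives of the unweighted term.
4. Put $\kappa=\min(\theta,\mu\tau)/(2P^3)$.

Now fix a $\kappa$-stationary point.

*Claim 1. All $\varphi$ and all $b_j$ are Boolean. A register is flagged exactly when it equals a valid cut, and $b_j=1$ exactly when latch $(j,j)$ has a flagged register.*

Use induction on $j$, and consider a register of a latch $(j,r)$. If $\varphi>0$, then $\rho<-1$. So $\bar d$ and $v$ are Boolean, and necessarily $v=1$. If also $\varphi<1$, then $\rho>-2$, so some $d_l$ lies in $(0,1)$. The derivative of the hold term in $d_l$ has absolute value $24|\rho|P^{-2r}>24P^{-2r}$. All other terms contribute at most $P^{-2r}/4$, which contradicts (3).

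Thus $\varphi$ is Boolean, and it equals $1$ exactly when $v=1$ and $\rho=-2$. The derivative in $b_j$, divided by $P^{-2j-1}$, is within $\frac14$ of $\frac12-\sum\varphi$. Hence (3) determines $b_j$ as claimed.

It follows that all sources are computed from Boolean inputs and have their intended values. By (S4), all flags and sources have zero gradient. The derivative in a register therefore comes only from its own hold and copy terms, with $s$ treated as constant.

*Claim 2. If a latch has a valid source and no flagged register, it yields a $\tau$-saddle point of $\Psi$.*

Take any register $d$ of the latch. By Claim 1, $d\ne s$. Suppose that $\rho\ge2$, or that $\rho<2$ and $v=0$. Then $v(-\rho)_+^2$ and $vg(\rho)$ have zero gradient. Moving a coordinate $d_l\ne s_l$ toward $s_l$ decreases $F$ at a rate of at least $(12-18\theta)P^{-2r-3}$, contrary to (3).

Hence $v=1$ and $-1\le\rho<2$. Choose $l$ with $0<|d_l-\bar d_l|<\frac13$. Differentiate $F$ in the direction that increases this distance, and divide by $12P^{-2r-3}$. Stationarity gives

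$$
\big|\pm1+g'(\rho)+2P^3(-\rho)_++\mu\,\partial_\rho\Psi\big|\le\tfrac12\min(\theta,\mu\tau),
$$

where $\pm1$ comes from $\delta(d,s)$. The plus sign is impossible because $g'\ge0$. Therefore

$$
\big|2P^3(-\rho)_+-(\rho-1)_++\mu\,\partial_\rho\Psi\big|\le\tfrac12\min(\theta,\mu\tau). \tag{9}
$$

It follows that $-\theta\le\rho\le1+\theta$, that $\partial_\rho\Psi\le\tau/2$ if $\rho<1$, and that $\partial_\rho\Psi\ge-\tau/2$ if $\rho>0$. The vector $u$ occurs only in the copy term, so it satisfies the minimization conditions for $\Psi$ with tolerance $\kappa P^3/\mu\le\tau/2$. Let $y$ be the projection of $\boldsymbol\rho$ onto $[0,1]^k$. By the choice of $\theta$, the pair $(u,y)$ is a $\tau$-saddle point. This proves Claim 2.

*Conclusion.* If Claim 2 applies to some latch, Lemma 2 solves the Pure-Circuit instance. Otherwise every latch with a valid source has a flagged register, and hence a valid content. We show that $c^*$ is then locally optimal.

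Put $t=\sum_jb_j2^{L-j}$. Claim 1 gives $W(c^*)\ge t$. If $c^*$ is not locally optimal, then $t+1\le W(S(c^*))<2^L$. So some $b_j$ is $0$, and for the largest such $j$ we have $t_j=t+1$. The source of latch $(j,L)$ is therefore valid. In turn, the latches $(j,L),(j,L-1),\dots,(j,j)$ all have flagged registers. This gives $b_j=1$, a contradiction. □

## 4. Analysis of Computational Complexity under Random Exponents

We now simulate problem (4) by a GLMP. Call a probability density $\pi$ *$\phi$-regular* if it vanishes outside $[0,1]$ and has total variation at most $\phi$ on $\mathbb R$. The uniform density on $[a,b]\subseteq[0,1]$ is $2/(b-a)$-regular. A $\phi$-regular density is at most $\phi/2$, so its mean $\bar\alpha$ is at least $1/\phi$. In this section, $O(\cdot)$ hides factors that are polynomial in $\phi$ and depend on nothing else.

The simulation uses a discretized parabola that also records parity. Its compact description follows the reflection method of [20, 21].

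**Lemma 3.** *For a power of two $K\ge2$, the polytope*

$$
Q_K=\operatorname{conv}\{(k,\ k^2/2,\ k\bmod2):k\in\mathbb Z,\ |k|\le K\}
$$

*is a projection of a polytope whose description can be computed in time polynomial in $\log K$.*

*Proof.* The polytope $Q_2$ is fixed. For $K\ge4$, the affine map $(z,q,w)\mapsto(z+K/2,\ q+Kz/2+K^2/8,\ w)$ takes $Q_{K/2}$ onto the hull $Q^+$ of the points with $0\le k\le K$. Moreover,

$$
Q_K=\{(z,q,w):\ |z|\le z^+\text{ for some }(z^+,q,w)\in Q^+\}.
$$

Indeed, the right side is convex and contains all the generating points, and each of its points lies between two points $(\pm z^+,q,w)$ of $Q_K$. Each halving adds a bounded number of variables and constraints. □

Let $\Gamma$, $\omega_1,\dots,\omega_n$, and $\kappa_0$ come from Theorem 1. Let $Z$ be a power of two in $[8\phi,16\phi)$. Let $\eta\le1/(8Z^2)$ be a sufficiently small inverse polynomial in $\phi$ and $1/\kappa_0$.

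Multiplying $\Gamma$ and all weights by a common power of $1/4$ does not change problem (4). We may thus assume that $\omega_i=h_i^2$, where $h_i\le\eta^3$ is a power of $1/2$. Introducing a bounded epigraph variable for each maximum, we may also assume that $\Gamma(w)$ is the least value, for the given $w$, of a linear function $\gamma$ on an explicit polytope on which $|\gamma|\le1$.

Add to this polytope variables $z_{il},q_{il}$, for $1\le i\le n$ and $1\le l\le N$, subject to

$$
(z_{il}/h_i,\ q_{il}/h_i^2,\ w_i)\in Q_{Z/h_i}. \tag{10}
$$

With the description of Lemma 3, this defines a nonempty polytope $X$. A translation puts it in the form (1). Define

$$
E=\sum_{i,l}q_{il}+\eta N\gamma,\qquad f_{il}=1-\eta z_{il},\qquad f_0=1+\frac{\eta}{nN}E. \tag{11}
$$

The $p=2nN$ factors are the $f_{il}$, with exponents $\alpha_{il}$, and $nN$ copies of $f_0$, each with its own exponent. Let $\hat\alpha_0$ be the average of these last exponents. On $X$, all factors are within $\eta Z^2\le\frac18$ of $1$. Multiplying them by $3/2$, which does not affect (2), puts their values in $[1,2]$.

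For $0\le\beta\le2\phi$, let $\psi(\beta)$ be the smaller root of $a(1-\eta a)=\beta$. Then $\psi(0)=0$ and $1\le\psi'\le2$. Define

$$
r_{il}(\lambda)=\operatorname{dist}\big(\psi(\lambda\alpha_{il})/h_i,\ 2\mathbb Z\big)\in[0,1],\qquad \chi_0(r)=\big(2-\min(r,1-r)/\sqrt\eta\big)_+ .
$$

**Lemma 4.** *Let the exponents be independent with a common $\phi$-regular density. There is an $N$, polynomial in $s$, $\phi$, $n$, $1/\eta$, and $\log(1/\min_ih_i)$, such that the following hold with probability at least $1-2^{-s}$. First, $|\hat\alpha_0-\bar\alpha|\le\eta^2$. Second, for all $i$, all $\lambda\in[\frac12,2\phi]$, $m\in\{0,1\}$, and $\chi(r)\in\{1,r,\chi_0(r)\}$,*

$$
\Big|\frac1N\sum_l\alpha_{il}^m\,\chi(r_{il}(\lambda))-\bar\alpha^m\int_0^1\chi(r)\,dr\Big|\le\eta^2. \tag{12}
$$

*Proof.* Fix $i,\lambda,m,\chi$, and substitute $a=\psi(\lambda\alpha)$. The expectation of a summand is

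$$
\int k(a)\,\chi(\operatorname{dist}(a/h_i,2\mathbb Z))\,da,\qquad k(a)=\alpha^m\pi(\alpha)\frac{1-2\eta a}{\lambda},
$$

with $k=0$ outside $[0,\psi(\lambda)]$. The function $k$ has integral $\bar\alpha^m$. It has variation $O(1)$, being a reparametrization of $\pi$ times two bounded monotone factors.

The other factor in the integrand has period $2h_i$, mean $\int_0^1\chi$, and values in $[0,2]$. Replacing $k$ by its mean on each period shows that the expectation is within $O(h_i)\le\eta^2/3$ of $\bar\alpha^m\int_0^1\chi$. By Hoeffding's inequality, the average deviates from its expectation by more than $\eta^2/3$ with probability at most $2\exp(-N\eta^4/18)$.

Each summand is Lipschitz in $\lambda$ with constant $2/(h_i\sqrt\eta)$. A grid of spacing $h_i\eta^3$ thus controls all $\lambda$ with a further error of at most $\eta^2/3$. A union bound over these grids, together with Hoeffding's inequality for $\hat\alpha_0$, finishes the proof. □

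**Proposition 1.** *Put $\varepsilon'=\eta^3\min_i\omega_i$ and $\varepsilon=\eta\varepsilon'/(2\phi)$. If the conclusions of Lemma 4 hold, then the $w$-part of every $\varepsilon$-KKT point satisfies the hypothesis of Theorem 1.*

*Proof.* At the given point, put

$$
\lambda=f_0/\hat\alpha_0,\qquad \beta_{il}=\lambda\alpha_{il},\qquad a_{il}=\frac{\beta_{il}}{1-\eta z_{il}}.
$$

Then $\lambda\in[\frac12,2\phi]$, $\lambda\bar\alpha=1+O(\eta)$, and $|a_{il}|\le Z/2$. Multiplying (2) by $\lambda/\eta$ shows that the point minimizes

$$
\sum_{i,l}(q'_{il}-a_{il}z'_{il})+\eta N\gamma' \tag{13}
$$

over $X$ within $\varepsilon'$.

Fix $i,l$ and suppress these indices. By (10), there is a random point $Y\in h\mathbb Z\cap[-Z,Z]$ with $z=\mathbb EY$ and $q=\frac12\mathbb EY^2$, such that $Y/h$ is odd with probability $w$. Hence

$$
q-az=\tfrac12\mathbb E(Y-a)^2-\tfrac12a^2.
$$

For given $w$, this is least when $Y$ uses only a nearest even and a nearest odd lattice point to $a$. With $\tilde r=\operatorname{dist}(a/h,2\mathbb Z)$, the least value is

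$$
\tfrac12h^2\tilde r^2-\tfrac12a^2+h^2\big(\tfrac12-\tilde r\big)w. \tag{14}
$$

So $q-az$ exceeds (14) by at most $\varepsilon'$. Also, the vector $w$ minimizes

$$
\Gamma(w')+\sum_i\omega_iw_i'\cdot\frac1{\eta N}\sum_l\big(\tfrac12-\tilde r_{il}\big) \tag{15}
$$

within $\varepsilon'/(\eta N)\le\kappa_0\min_i\omega_i$. It remains to estimate the inner sums.

The near optimality in (14) gives $\mathbb E(Y-a)^2\le h^2+2\varepsilon'$, so $|z-a|\le2h$. Let $a^0=\psi(\beta)$ and $r=r_{il}(\lambda)$. Since $a^0=\beta/(1-\eta a^0)$,

$$
a-a^0=\frac{\eta\beta\,(z-a^0)}{(1-\eta z)(1-\eta a^0)} .
$$

Together with $|z-a^0|\le2h+|a-a^0|$, this gives

$$
|a-a^0|=O(\eta h),\qquad a-a^0=\eta\beta(z-a^0)+O(\eta^2h). \tag{16}
$$

Suppose first that $\sqrt\eta<r<1-\sqrt\eta$. Then $a$ and $a^0$ lie between the same two consecutive lattice points, an even point $e$ and an odd point $e+\varsigma h$, where $\varsigma=\pm1$. Moreover, $a$ is at distance at least $\sqrt\eta\,h/2$ from the lattice. Let $Y^*$ be the one of these two points that has the parity of $Y$. As $(Y+Y^*)/2$ is a lattice point,

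$$
(Y-a)^2-(Y^*-a)^2=|Y-Y^*|\,|Y+Y^*-2a|\ge\sqrt\eta\,h\,|Y-Y^*| .
$$

The left side has expectation at most $2\varepsilon'$. Hence $z=e+\varsigma hw+O(\eta h)$. Substituting this, $a^0=e+\varsigma hr$, and $a=e+\varsigma h\tilde r$ into (16), we obtain

$$
\tilde r=r+\eta\beta(w-r)+O(\eta^2). \tag{17}
$$

For the other indices $l$, the first part of (16) gives (17) with error $O(\eta)$. At these indices $\chi_0(r)\ge1$, and $\int_0^1\chi_0=4\sqrt\eta$. By (12), they form a fraction at most $5\sqrt\eta$ of the block. Averaging and using (12) again gives

$$
\frac1N\sum_l\big(\tfrac12-\tilde r_{il}\big)=\eta\lambda\bar\alpha\big(\tfrac12-w_i\big)+O(\eta^{3/2})=\eta\big(\tfrac12-w_i+O(\sqrt\eta)\big).
$$

Thus (15) has the form (4), with $|\xi_i|=O(\sqrt\eta)\le\kappa_0$. □

We can now state the main result.

**Theorem 3.** *Fix a problem in CLS. Given an instance $\mathcal I$ and integers $\phi\ge2$ and $s\ge1$, one can construct, deterministically and in time polynomial in $|\mathcal I|+\phi+s$, a polytope $X$, affine factors $f_1,\dots,f_p:X\to[1,2]$, and a rational $\varepsilon>0$ written in binary, with the following property.*

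*Let $\alpha_1,\dots,\alpha_p$ be independent with any common $\phi$-regular density. With probability at least $1-2^{-s}$, every rational $\varepsilon$-KKT point of (1) yields a solution of $\mathcal I$ in polynomial time. The decoding does not use the exponents.*

*Proof.* The problem lies in PPAD ∩ PLS. Apply Theorem 2, then Theorem 1, and then the construction (10)–(11) with $N$ from Lemma 4. The numbers $n$, $1/\eta$, $N$, and $\log(1/h_i)$ are polynomial, so Lemma 3 gives a polynomial construction time. On the event of Lemma 4, Proposition 1 and Theorem 1 turn every $\varepsilon$-KKT point into a $\kappa$-stationary point of $F$. Theorem 2 turns that point into a solution. □

## 5. Consequences for Random Test Problems

**Corollary 1.** *Fix rationals $0\le a<b$, and draw the exponents independently and uniformly from $[a,b]$. Suppose that an algorithm, which may query the exponents to any precision, has the following guarantee for every polytope, every list of factors with values in $[1,2]$, and every $\varepsilon$. With at least inverse polynomial probability over the exponents and its own random choices, it finds an $\varepsilon$-KKT point in time polynomial in the input length and $\log(1/\varepsilon)$. Then every problem in CLS has a randomized polynomial time algorithm.*

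*Proof.* Scaling all exponents only scales the tolerance, so assume $b\le1$. Apply Theorem 3 with $\phi=\lceil2/(b-a)\rceil$ and $s=|\mathcal I|$, and sample the exponents to the precision requested. For large $|\mathcal I|$, a run solves $\mathcal I$ with inverse polynomial probability. Solutions can be verified, so repetition suffices. □

This covers the range of exponents in Problem 7 of [4], and random perturbations of the ordinary product $f_1\cdots f_p$. By Markov's inequality, it also covers expected polynomial time. The construction extends beyond multiplicative objectives.

**Theorem 4.** *Given $\mathcal I,\phi,s$ as in Theorem 3, one can construct in polynomial time each of the following objects, together with a rational $\varepsilon>0$ written in binary. If $\alpha\in[0,1]^d$ has independent entries with a common $\phi$-regular density, the stated property holds with probability at least $1-2^{-s}$.*

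*(a) A polytope $X$ whose coordinates include $z\in\mathbb R^d$, a linear function $E$, and $\eta\in(0,1)$, such that every rational $\varepsilon$-KKT point of $E-\frac\eta2\|z\|^2-\alpha^Tz$ on $X$ yields a solution of $\mathcal I$.*

*(b) A function $\Phi:\mathbb R^d\to\mathbb R$ with quadratic growth and $1$-Lipschitz gradient, whose value and gradient are computable in polynomial time, such that every rational $u$ with $\|\nabla\Phi(u)-\alpha\|\le\varepsilon$ yields a solution of $\mathcal I$.*

*Proof.* Use $X$ and $E$ from Section 4, with $d=nN$.

(a) Take $\varepsilon=\varepsilon'$. The linearized objective is (13) with $a=\alpha+\eta z$. Put $a^0=\alpha/(1-\eta)$. Then $a-a^0=\eta(z-a^0)$, so (16) and (17) hold with $\beta$ replaced by $1$. The proof of Lemma 4 applies to the map $\alpha\mapsto\alpha/(1-\eta)$, with $m=0$ and no grid in $\lambda$. The rest of the proof of Proposition 1 is unchanged.

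(b) Define

$$
M(u)=\min_{x\in X}\Big\{E(x)+\tfrac12\|u-z\|^2\Big\},\qquad \Phi(u)=(1+\eta)M(u)-\tfrac\eta2\|u\|^2 .
$$

A minimizer $x$ is found by convex quadratic programming. It also minimizes $E-a^Tz$ over $X$, where $a=u-z=\nabla M(u)$. Both $M$ and $\frac12\|u\|^2-M$ are convex, so both $\Phi+\frac\eta2\|u\|^2$ and $\frac12\|u\|^2-\Phi$ are convex. Hence $\nabla\Phi$ is $1$-Lipschitz. Since $X$ is bounded, $\Phi$ grows quadratically.

Finally, $\nabla\Phi(u)=a-\eta z$. If this is within $\varepsilon'/(2Zd)$ of $\alpha$, then $x$ is an $\varepsilon'$-KKT point in (a). □

The exponentially small tolerance and the exceptional set of exponents in Theorem 3 are both necessary, unless CLS is solvable in polynomial time. This follows from a standard descent argument, in the form used in [5].

**Proposition 2.** *Let the factors take values in $[1,2]$, and let $\alpha\in(0,1]^p$. From a feasible point, $\lceil p/\delta\rceil$ linear programs suffice to find a $\delta$-KKT point, and also an exact KKT point for some positive exponent vector $\alpha'$ with $\|\alpha'-\alpha\|^2\le8\delta$.*

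*Proof.* Let $x^{k+1}$ be a vertex minimizing $\sum_i\alpha_if_i(x)/f_i(x^k)$, and put $r_i=f_i(x^{k+1})/f_i(x^k)\in[\frac12,2]$. The logarithm of the objective decreases by

$$
\sum_i\alpha_i(1-r_i)+\sum_i\alpha_i(r_i-1-\ln r_i).
$$

Both sums are nonnegative, and the total decrease is less than $p$. So in one of the first $\lceil p/\delta\rceil$ steps, both sums are at most $\delta$. The first bound says that $x^k$ is a $\delta$-KKT point. The point $x^{k+1}$ is an exact KKT point for $\alpha_i'=\alpha_ir_i$. The bound on $\alpha'-\alpha$ follows from $r-1-\ln r\ge(r-1)^2/8$ on $[\frac12,2]$. □

*Remark 1.* An algorithm that may choose its own inverse polynomial perturbation of the exponents therefore finds an exact KKT point efficiently. Theorem 3 shows that a random perturbation, even a large one, does not offer the same help.

## 6. Concluding Remarks

We have shown that finding a KKT point of a GLMP to exponentially small tolerance is CLS-hard for typical exponents, even when every factor lies between $1$ and $2$. The number of factors grows with the input, and the polytope is constructed by the reduction. The result therefore does not conflict with approximation schemes for fixed $p$, or with experiments in which the constraints are random too. We leave open whether hardness persists for linear chores markets with random earning requirements, and for GLMPs in which all data are perturbed.

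## References

[1] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[2] D. Depetrini and M. Locatelli, "A FPTAS for a class of linear multiplicative problems," *Computational Optimization and Applications*, vol. 44, pp. 275–288, 2009.

[3] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, 2013.

[4] B. Zhang, Y. Gao, X. Liu, and X. Huang, "An efficient polynomial time algorithm for a class of generalized linear multiplicative programs with positive exponents," *Mathematical Problems in Engineering*, 2021.

[5] B. R. Chaudhury, C. Kroer, R. Mehta, and T. Nan, "Competitive equilibrium for chores: from dual Eisenberg-Gale to a fast, greedy, LP-based algorithm," arXiv:2402.10439, 2024.

[6] C. Daskalakis and C. Papadimitriou, "Continuous local search," *Proceedings of SODA*, 2011.

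[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," *Journal of the ACM*, vol. 70, 2022.

[8] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," *Proceedings of STOC*, 2024; arXiv:2311.13738.

[9] "The computational landscape of constrained cubic regularization and quadratic programming," arXiv:2612.28880, 2026.

[10] Q. Liu, S. Ma, Y. Tao, M. Yang, and W. Zheng, "Competitive equilibrium for linear chores is CLS-complete," arXiv:2611.06589, 2026.

[11] C. Kroer, R. Mehta, and T. Nan, "The complexity of computing a competitive equilibrium in Fisher markets with chores," arXiv:2611.11556, 2026.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

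[13] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," *Proceedings of FOCS*, 2007.

[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, 2006.

[15] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[16] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, vol. 56, 2009.

[17] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," *Proceedings of STOC*, 2008.

[18] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints," arXiv preprint, 2026.

[19] S. R. Buss and J. Krajíček, "An application of Boolean complexity to separation problems in bounded arithmetic," *Proceedings of the London Mathematical Society*, vol. 69, 1994.

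[20] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, 2001.

[21] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," *Proceedings of IPCO*, 2011.

[22] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: strong inapproximability for PPAD," *Proceedings of FOCS*, 2022.

[23] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM Journal on Computing*, vol. 20, 1991.

[24] A. K. Chandra, L. Stockmeyer, and U. Vishkin, "Constant depth reducibility," *SIAM Journal on Computing*, vol. 13, 1984.
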